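# PERCEPTRONS FOR NOISY FIGURES FROM FAMILIES OF FINITE VC DIMENSION

Claude

*Autonomous unpublished manuscript*

## CONTENTS

Introduction
I. Basic Concepts
II. Examples
III. Discrete and Continuous Retinas
IV. Noise
V. Geometric Transformations

## INTRODUCTION

Minsky and Papert [10] asked which geometric predicates have finite order, and how large the coefficients must be. Brooks and Ginsparg [3] carried the question to a continuous retina. They recognized circles and regular polygons with counting integrals, which may be infinite, and they computed translation and symmetry with finite coefficients. Each construction is special to its predicate, and each expects a flawless figure.

We treat at once every family of figures of finite Vapnik–Chervonenkis (VC) dimension $d$, on any retina carrying a probability measure. Distances between figures are measures of symmetric differences, and the figure presented may be any measurable set.

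- The closure of the family is recognized in order $d+1$, with bounded coefficients and a margin polynomial in the distance to the family. In general no smaller order will do.
- Our main result is that finite order survives adversarial noise. For fixed $\eta>0$ and all small $\varepsilon$, order $O_\eta(d)$ separates the figures within $\varepsilon^{1+\eta}$ of the family from those at distance at least $\varepsilon$. The margin is again polynomial. For noise as large as $\varepsilon/2$ we obtain order $d$ times a power of $\log(2/\varepsilon)$.
- Some hypothesis on the family is needed. The translation predicate, which has order 6 in [3], has no finite order once any positive amount of noise is allowed.

The closest earlier work concerns figures already known to lie in the family. On a finite retina, every function on the family agrees with a polynomial of degree $d$. This is due to Frankl and Pach, Gurvits, and Smolensky; see [11]. Linear algebra of this kind can produce exponentially large coefficients [4]. Yang, Hanneke and Carbonell [12, 13] showed that a probability distribution on the family is determined by the law of $d$ labelled random points, and they gave quantitative forms of this fact. Theorem 1 is the result nearest to theirs. The difference is that one of the two distributions we compare is arbitrary. In Theorem 2 neither need lie on the family. The usual way to test an arbitrary figure is to fit a member of the family to a sample, as in [6], and this gives an order polynomial in $1/\varepsilon$.

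Our proof starts from such a sample and discards its points one at a time. The loss at each step is controlled by a one-sided variant of the edge bound of Haussler, Littlestone and Warmuth [9]. The proof of that bound by shifting, and its use with weights, come from Haussler [8]. The duality between perceptrons and pairs of distributions is standard; see, for example, [2].

## I. BASIC CONCEPTS

The *retina* is a probability space $(X,\mu)$, such as a square with normalized area. A *figure* is a measurable subset, which we identify with its indicator function. Put $\rho(f,g)=\mu(f\triangle g)$. For a nonempty family $C$ of figures put $\rho(f,C)=\inf_{c\in C}\rho(f,c)$.

A family *shatters* a finite set of points if every subset of that set is cut out by some member. Its *dimension* is the largest size of a shattered set. The same words apply to a subset of $\{0,1\}^m$, with coordinates in place of points. Throughout, $d\ge1$, and logarithms are natural unless a base is shown.

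For $x\in X^k$ write $f(x)=(f(x_1),\dots,f(x_k))$. A *sum of order $k$* is a functional
$$P(f)=\int_{X^k}a(x,f(x))\,d\mu^k(x),$$
where $a:X^k\times\{0,1\}^k\to[-1,1]$ is measurable. Comparing $P(f)$ with a threshold gives a differential perceptron in the sense of [3]. It has one predicate space for each pattern in $\{0,1\}^k$, and all its coefficients lie in $[-1,1]$. Clearly
$$|P(f)-P(g)|\le 2k\,\rho(f,g).\tag{1}$$

**Theorem 1.** *Let $C$ have dimension at most $d$. There is a sum $P$ of order $d+1$ such that every figure $f$ satisfies*
$$c_d\,\rho(f,C)^{4d+1}\le P(f)\le 2(d+1)\,\rho(f,C).$$
*Here $c_d>0$ depends only on $d$.*

This sum tolerates noise of size about $\varepsilon^{4d+1}$ when it must reject at distance $\varepsilon$. The next theorem brings that exponent arbitrarily close to 1.

**Theorem 2.** *There is an absolute constant $A$ with the following property. Let $C$ have dimension at most $d$, let $0<2\delta\le\varepsilon\le1$, and put*
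$$\Lambda=\frac{\log(1/\delta)}{\log(\varepsilon/\delta)},\qquad K=A\,d\,\Lambda^{16}.$$
*There are a sum $P$ of order at most $K$ and a threshold $\theta$ such that*

1. *$P(f)\le\theta$ whenever $f$ is within $\delta$ of some member of $C$;*
2. *$P(f)\ge\theta+\delta^{K}$ whenever $\rho(f,C)\ge\varepsilon$.*

For $\delta=\varepsilon^{1+\eta}$ we have $\Lambda=1+1/\eta$, so the order does not depend on $\varepsilon$. The coefficients depend on $C$ and $\mu$, and in Theorem 2 also on $\delta$ and $\varepsilon$.

The proofs use spectra. A *combination* is a finite formal sum $\lambda=\sum_i\lambda_if_i$ of figures with real coefficients. It is a *mixture* if the coefficients are nonnegative and add to 1. For $x\in X^m$ and $y\in\{0,1\}^m$ put
$$\lambda_x(y)=\sum_{i:\,f_i(x)=y}\lambda_i .$$
This function of $(x,y)$ is the *$m$-point spectrum* of $\lambda$. Its $L^1$ norm is
$$N_m(\lambda)=\int_{X^m}\|\lambda_x\|\,d\mu^m(x),\qquad \|\lambda_x\|=\sum_y|\lambda_x(y)|.$$
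The value $P(f)$ is the pairing of $a$ with the $k$-point spectrum of $f$.

We take three standard facts as known.

**Counting** (Sauer–Shelah). A subset of $\{0,1\}^m$ of dimension at most $d$ has at most $\sum_{j\le d}\binom mj$ elements.

**Sampling** (Vapnik's relative deviation bound; see [1]). There is an absolute constant $A_1\ge100$ with the following property. Take a finite family of dimension at most $d$ whose members all have measure at least $\varepsilon$, and take $m\ge A_1d\,\varepsilon^{-1}\log(2/\varepsilon)$ independent random points. With probability at least $3/4$, every member contains more than $3\varepsilon m/4$ of the points.

**Separation** (Hahn–Banach). Suppose every element of a convex subset of $L^1$, over a finite measure space, has norm at least $\gamma>0$. Then some measurable function with values in $[-1,1]$ has pairing at least $\gamma$ with every element of the subset.

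Each combination involves only finitely many figures, so we need no measurability assumption on $C$ as a whole.

## II. EXAMPLES

The first two examples use the fact that passing to a subfamily cannot raise the dimension. In both, what Theorem 1 recognizes is the closure of the family under $\rho$.

**Example 1: Discs.** The discs in the plane have dimension 3. Hence any set of discs is recognized in order 4, however irregularly its centers and radii are chosen. No curvature predicate or counting integral is used.

**Example 2: Templates.** Suppose a family has $p$ real parameters. Suppose that membership of a point is a Boolean combination of $s$ inequalities, each polynomial of degree at most $q$ in the parameters. Goldberg and Jerrum [5] show that the dimension is at most $2p\log_2(8eqs)$.

For the projective images of a fixed polygon with $n$ sides, take as parameters the nine entries of the inverse transformation. Triangulating the polygon gives $s=O(n)$ and $q=1$. So any prescribed set of perspective views of the polygon is recognized in order $O(\log n)$. Order $O_\eta(\log n)$ suffices with the noise allowed by Theorem 2 at $\delta=\varepsilon^{1+\eta}$.

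**Example 3: Testing and learning.** Draw $x\in X^k$ at random and reject $f$ with probability $(1+a(x,f(x)))/2$. In the language of Goldreich and Shinkar [7], Theorem 1 says that every family of dimension $d$ has a two-sided error proximity-oblivious tester. It makes $d+1$ queries and has polynomial detection probability.

The classification in Theorem 2 can also be learned without knowing $C$. Spectra of figures are unit vectors in $L^2$, with inner product $(1-\rho(f,g))^k$. If the gap is $\gamma$, the function $a-\theta-\gamma/2$ separates the two kinds of figures with margin $\gamma/2$, and its $L^2$ norm is at most $2^{1+k/2}$. The perceptron convergence theorem [10] therefore bounds the number of mistakes by $2^{k+4}/\gamma^2$, whatever the resolution of the retina.

**Example 4: Lower bounds.** Take $d+1$ disjoint regions of measure $\varepsilon$, and let $C$ consist of the unions of an even number of them. This family has dimension $d$, and the odd unions lie at distance $\varepsilon$ from it.

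If $x\in X^k$ misses one of the regions, then $f(x)$ has the same law for a random even union as for a random odd union. So the two averages of a sum of order $k$ are equal when $k\le d$, and always differ by at most $2(k\varepsilon)^{d+1}$. Thus the order in Theorem 1 cannot be lowered. Its exponent $4d+1$ cannot be brought below $d+1$ at any fixed order.

## III. DISCRETE AND CONTINUOUS RETINAS

We first measure what is lost when one point of a sample is discarded. Two vertices of the cube $\{0,1\}^m$ are joined by an *edge* if they differ in exactly one coordinate.

**Lemma 1.** *Let $U$ and $V$ be disjoint subsets of the cube, and let $U$ have dimension at most $D$, where $D\ge1$. Then at most $2D(|U|+|V|)$ edges join $U$ to $V$.*

*Proof.* Put $W=U\cup V$. It suffices to bound the number $E$ of adjacent ordered pairs in $U\times W$.

Fix a coordinate $i$, and call the edges in direction $i$ *lines*. To shift a set, take each line containing exactly one of its points and put that point at the end with $i$-th coordinate 0. Shift both $U$ and $W$. Their sizes are preserved, and so is the inclusion $U\subset W$.

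The dimension of $U$ does not rise. Traces on coordinate sets avoiding $i$ are unchanged. A point of the shifted set with $i$-th coordinate 1 lies on a line wholly contained in $U$. Hence a shattered set containing $i$ was already shattered by $U$.

The number $E$ does not fall. A line $L$ contains $|U\cap L|$ of the pairs if $L\subset W$, and none otherwise; this count is unchanged. The number of pairs from $L$ to an adjacent parallel line $L'$ is at most $\min(|U\cap L|,|W\cap L'|)$, with equality after the shift.

Shift repeatedly until both sets are closed downward. Each member of $U$ now has at most $D$ ones, since its support is shattered. Count the pairs by the upper end of their edge. An upper end in $U$ accounts for at most $2D$ pairs. An upper end in $W\setminus U$ with a lower neighbor in $U$ has at most $D+1$ ones, and accounts for at most $D+1\le2D$ pairs. So $E\le2D|W|$. ∎

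For a real function $h$ on the cube, let $h^{(i)}$ be the function on $\{0,1\}^{m-1}$ obtained by summing over coordinate $i$.

**Lemma 2.** *Let $U\subset\{0,1\}^m$ have dimension at most $D$, where $D\ge1$, and put $\tau=\sum_{y\notin U}\max(h(y),0)$. Then*
$$\frac1m\sum_i\|h^{(i)}\|\ \ge\ \Big(1-\frac{4D}m\Big)\|h\|-2\tau.\tag{2}$$
*If $\tau=0$ and $m\ge D+2$, then also*
$$\frac1m\sum_i\|h^{(i)}\|\ \ge\ \frac{\|h\|}{m2^m}.\tag{3}$$

*Proof.* Put $b=\sum_i\|h^{(i)}\|$. This is the sum of $|h(u)+h(v)|$ over all edges $uv$. Hence
$$m\|h\|-b=2\sum\min(h(u),-h(v)),$$
where the sum runs over the edges with $h(u)>0>h(v)$.

The edges with $u\notin U$ contribute at most $m\tau$ to this sum. For the others, put $U_t=\{u\in U:h(u)>t\}$ and $V_t=\{v:h(v)<-t\}$. Their contribution is the integral over $t>0$ of the number of edges from $U_t$ to $V_t$. By Lemma 1 it is at most
$$2D\int_0^\infty(|U_t|+|V_t|)\,dt\le2D\|h\|.$$
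This proves (2).

For (3), let $M=\max|h|$ and suppose $b<M$. Let $\chi(y)=\pm(-1)^{y_1+\dots+y_m}$, with the sign chosen so that $\chi h$ takes the value $M$. Along any simple path, $\chi h$ changes by at most $b$. So $\chi h>0$ everywhere.

Since $\tau=0$, the set $U$ then contains all vertices of one parity. These shatter $m-1>D$ coordinates, a contradiction. Therefore $b\ge M\ge2^{-m}\|h\|$. ∎

When $\tau=0$ and $D=d$, we can apply (2) repeatedly to pass from $m$ points to $4d$ points. The fraction retained is at least
$$\prod_{j=4d+1}^m\Big(1-\frac{4d}j\Big)=\binom m{4d}^{-1}.\tag{4}$$
Inequality (3) then takes us to $d+1$ points, at a cost depending only on $d$. This already settles the discrete case.

**Theorem 3.** *Let $C$ have dimension at most $d$ on a retina of $n\ge4d$ points. There are functions $a_S:\{0,1\}^S\to[-1,1]$ such that*
$$\sum_{|S|=4d}a_S(f|_S)$$
*is 0 for $f\in C$ and at least 1 for $f\notin C$. The same holds with $|S|=d+1$ and $|a_S|=O_d(n^{3d-1})$.*

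*Proof.* If every figure is in $C$, take $a_S=0$. Otherwise let $\sigma$ be any combination of members of $C$, and let $\nu$ be any mixture of nonmembers. Regard $h=\sigma-\nu$ as a function on $\{0,1\}^n$. Then $\|h\|\ge1$.

Let $h_S$ be obtained by summing over the coordinates outside $S$. It is positive only on $C|_S$. Average (2) over the sets of each size and use (4). This gives $\sum_{|S|=4d}\|h_S\|\ge1$.

Apply Separation to the convex set of all the vectors $(-h_S)_S$. We obtain a sum $P$ of the stated form with $P(\nu)-P(\sigma)\ge1$ for every $\sigma$ and $\nu$, where $P$ is extended linearly. Since $\sigma$ may be multiplied by any real number, $P$ vanishes on $C$. It is therefore at least 1 off $C$.

Continuing with (3) gives
$$\sum_{|S|=d+1}\|h_S\|\ge c\binom n{d+1}\Big/\binom n{4d},$$
with $c>0$ depending only on $d$. The second assertion follows in the same way. ∎

So in order $4d$ the coefficients need not grow with the retina at all.

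*Proof of Theorem 1.* Fix $0<\varepsilon\le1$ and put $m=\lceil A_1d\,\varepsilon^{-1}\log(2/\varepsilon)\rceil$. Consider the combinations
$$\lambda=\sigma-\nu-\nu',$$
where $\sigma$ is any combination of members of $C$, $\nu$ is a mixture of figures at distance at least $\varepsilon$ from $C$, and $\nu'$ is any combination with nonnegative coefficients. Let $C_0\subset C$ be a finite nonempty family containing the figures of $\sigma$. For a sample $x$ of any length, $\lambda_x$ is positive only on
$$C_0(x)=\{c(x):c\in C_0\},$$
and this set has dimension at most $d$.

For each figure $f$ of $\nu$, apply Sampling to the sets $f\triangle c$ with $c\in C_0$. They too form a family of dimension at most $d$. With probability at least $3/4$ we have $f(x)\notin C_0(x)$. Nothing cancels outside $C_0(x)$, so $N_m(\lambda)\ge3/4$.

Summing $\lambda_x$ over coordinate $i$ is the same as deleting $x_i$ from the sample. We may therefore integrate Lemma 2 over $x$ and apply it repeatedly. By (3) and (4),
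$$N_{d+1}(\lambda)\ge\gamma_\varepsilon:=c\,m^{-4d},$$
where $c>0$ depends only on $d$.

The spectra of the combinations $-\lambda$ form a convex set. Separation gives a sum $P_\varepsilon$ of order $d+1$ with
$$P_\varepsilon(\nu)+P_\varepsilon(\nu')-P_\varepsilon(\sigma)\ge\gamma_\varepsilon$$
for all choices of $\sigma,\nu,\nu'$. Scaling $\sigma$ shows that $P_\varepsilon=0$ on $C$. Scaling $\nu'$ shows that $P_\varepsilon\ge0$ on every figure. Taking both to be zero shows that $P_\varepsilon(f)\ge\gamma_\varepsilon$ when $\rho(f,C)\ge\varepsilon$. If no figure is that far from $C$, take $P_\varepsilon=0$.

Now put
$$P=\sum_{j\ge1}\frac{P_{2^{-j}}}{j(j+1)}.$$
Its coefficients lie in $[-1,1]$. It vanishes on $C$, so (1) gives the upper bound. If $2^{-j}\le\rho(f,C)\le2^{1-j}$, then
$$P(f)\ge c'j^{-4d-2}\,2^{-4dj}\ge c_d\,\rho(f,C)^{4d+1},$$
with positive constants depending only on $d$. ∎

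## IV. NOISE

The figures within $\delta$ of $C$ will in general form a family of infinite dimension. A sample from one of them, however, rarely contains many errors, and patterns with few errors have small dimension.

**Lemma 3.** *Let $U_0\subset\{0,1\}^m$ have dimension at most $d$, and let $R\ge100d$ be an integer. The set $U$ of vertices within Hamming distance $R$ of $U_0$ has dimension at most $3R$.*

*Proof.* Let $H$ be the binary entropy function. By Counting, the number of traces of $U$ on $s=3R$ coordinates is at most
$$\sum_{i\le d}\binom si\cdot\sum_{j\le R}\binom sj\le2^{s(H(1/300)+H(1/3))}<2^s,$$
because $H(1/300)<0.04$ and $H(1/3)<0.92$. ∎

Raising $R$ lowers the chance of an exceptional sample, but it raises the loss in (2). We therefore let $R$ grow as the sample shrinks. At each step the exceptional samples need only be rare compared with the norm that remains.

*Proof of Theorem 2.* If no figure is at distance at least $\varepsilon$ from $C$, take $P=0$ and $\theta=0$. Otherwise let $\sigma$ be a mixture of figures each within $\delta$ of some member of $C$, and let $\nu$ be a mixture of figures at distance at least $\varepsilon$ from $C$. Put $\lambda=\sigma-\nu$ and $N_m=N_m(\lambda)$.

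We will find $k\le K$, independent of $\sigma$ and $\nu$, such that $N_k\ge\delta^K$. Separation then gives a sum of order $k$ with $P(\nu)-P(\sigma)\ge\delta^K$ for all such mixtures. Taking $\theta$ to be the supremum of $P(\sigma)$ completes the proof.

For each figure of $\sigma$ choose a member of $C$ within $\delta$ of it. Let $C_0$ be the finite family chosen.

*The first sample.* Put
$$\ell=\log(\varepsilon/\delta),\qquad m_0=\big\lceil A_1d\,\varepsilon^{-1}\log(1/\delta)\big\rceil,\qquad r=6A_1d\Lambda .$$
We have $\Lambda\ge1$ and $\Lambda\ell=\log(1/\delta)\ge\log(2/\varepsilon)$. Also $m_0\le r\ell/(3\varepsilon)$, so
$$\frac{e\,m_0\delta}{r}\le\ell e^{-\ell}\le e^{-\ell/2}.\tag{5}$$

For a random $x\in X^{m_0}$, consider the event that $f(x)$ is within Hamming distance $3\varepsilon m_0/4$ of $C_0(x)$. If $f$ is a figure of $\nu$, Sampling shows that the event has probability at most $1/4$.

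If $f$ is a figure of $\sigma$, its number of disagreements with the chosen member of $C_0$ is binomial, with mean and variance at most $\varepsilon m_0/2$. By Chebyshev's inequality the event fails with probability at most $8/(\varepsilon m_0)\le1/4$. Comparing the two mixtures on the event and on its complement gives
$$N_{m_0}\ge1.\tag{6}$$

*Discarding points.* For $1\le m\le m_0$ define
$$L_m=\frac\ell2+\log\frac{m_0}m,\qquad t_m=\frac{2L_m}\ell,\qquad R_m=\lceil21\,r\,t_m^{15}\rceil,$$
$$\varphi_m=20\,r\,t_m^{15}L_m=10\,r\ell\,t_m^{16}.$$
Then $t_m\ge1$ and $100d\le R_m\le22\,r\,t_m^{15}$. Let $k$ be the largest $m\le m_0$ with $m<200R_m$. It exists because $m=1$ qualifies. We claim that
$$N_m\ge e^{-\varphi_m}\qquad(k\le m\le m_0).\tag{7}$$

For $m=m_0$ this follows from (6). Suppose it holds for some $m>k$. Write $R=R_m$, so that $m\ge200R$.

For $x\in X^m$ apply (2) to $\lambda_x$, taking for $U$ the vertices within Hamming distance $R$ of $C_0(x)$. By Lemma 3 we may take $D=3R$. The quantity $\tau$ is at most the mass of $\sigma_x$ outside $U$. Its mean $\bar\tau$ is therefore at most the chance of more than $R$ errors among $m$ points. By (5),
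$$\bar\tau\le\binom mR\delta^R\le\Big(\frac{e\,m\delta}{r}\Big)^R\le e^{-RL_m}.$$
Now $RL_m\ge\varphi_m+r\ell/2\ge\varphi_m+\log(1/\delta)$. Also (5) gives $\delta\le r/m_0\le R/(2m)$. Hence
$$2\bar\tau\le\frac Rm\,e^{-\varphi_m}.$$
Integrating (2) over $x$, we obtain
$$N_{m-1}\ge\Big(1-\frac{12R}m\Big)N_m-2\bar\tau\ge\Big(1-\frac{13R}m\Big)e^{-\varphi_m}\ge\exp\Big(-\varphi_m-\frac{14R}m\Big).$$
The last step uses $1-u\ge e^{-u/(1-u)}$ and $R/m\le1/200$.

As a function of $L$, the quantity $\varphi$ is convex with derivative $320\,r\,t^{15}$. Since $L_{m-1}-L_m\ge1/m$,
$$\varphi_{m-1}-\varphi_m\ge\frac{320\,r\,t_m^{15}}m\ge\frac{14R}m.$$
This proves (7) for $m-1$.

*The last sample.* If $k=m_0$, then $t_k=1$. Otherwise $k+1\ge200R_{k+1}$, so $k\ge r$. In that case (5) gives $m_0/k\le1/\delta$, and so $t_k\le1+2\Lambda$. In either case $t_k\le3\Lambda$. For a sufficiently large absolute constant $A$ it follows that
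$$k<4400\,r\,(3\Lambda)^{15}\le A\,d\,\Lambda^{16}=K,$$
$$\varphi_k\le10\,r\ell\,(3\Lambda)^{16}\le K\log(1/\delta).$$
By (7), $N_k\ge\delta^K$. The number $k$ depends only on $d$, $\varepsilon$ and $\delta$, as required. ∎

## V. GEOMETRIC TRANSFORMATIONS

We return to the transformations studied in [3]. Give the group of orientation-preserving rigid motions of the plane the invariant measure that is area on translations and has total mass 1 on rotations. For a bounded figure $f$, let $V_f(x_1,\dots,x_k)$ be the measure of the set of motions $h$ such that $hf$ contains all the $x_i$. Points may be repeated, and $V_f(x,\dots,x)$ is the area of $f$.

This is the non-oriented spectrum of Brooks and Ginsparg, who conjectured that three points determine a figure. The next theorem lets the number of points depend on one of the two figures. In return it gives a polynomial stability estimate and assumes no regularity of the other figure.

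**Theorem 4.** *Let $f$ and $g$ be measurable subsets of the unit disc. Suppose the copies $hf$ form a family of dimension at most $d$. Put $\Delta=\inf_h\operatorname{area}(hf\triangle g)$. Then, over configurations of $d+1$ points,*
$$\sup|V_f-V_g|\ge c'_d\,\Delta^{4d+1},$$
*where $c'_d>0$ depends only on $d$.*

By Example 2, one may take $d=O(\log n)$ when $f$ is a polygon with $n$ sides.

*Proof.* Call the supremum $w$. Let $X$ be the disc of radius 4 with normalized area, and let $P$ be given by Theorem 1 for $C=\{hf\cap X\}$.

Every motion that makes $hf$ or $hg$ meet $X$ satisfies $|h(0)|\le5$. Expand $a(x,y)$ as a multilinear polynomial in $y$. The absolute values of its coefficients add to at most $3^{d+1}$. Integrating a nonconstant monomial over these motions gives a value of $V_f$ or $V_g$, and the constant term is the same for both figures. Since $P(hf\cap X)=0$,
$$\int_{|h(0)|\le5}P(hg\cap X)\,dh\le3^{d+1}w.$$

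The integrand is nonnegative. Consider the motions with $|h(0)|\le1$, which have measure $\pi$. For these, $hg$ lies in the disc of radius 2, and every copy of $f$ meeting $hg$ lies in $X$. Hence
$$\rho(hg,C)\ge\frac{\min(\Delta,\operatorname{area}g)}{16\pi}.$$

Finally, $\Delta\le\operatorname{area}f+\operatorname{area}g\le2\operatorname{area}g+w$. If $w\ge\Delta/2$, the theorem follows because $\Delta\le2\pi$. Otherwise $\operatorname{area}g\ge\Delta/4$, and Theorem 1 gives
$$3^{d+1}w\ge\pi c_d\Big(\frac{\Delta}{64\pi}\Big)^{4d+1}.\qquad∎$$

For exact translation, the order found in [3] is the same for all figures. We now show that no such order exists in the presence of noise. Put
$$T(f,g)=\inf_{t\in\mathbb R^2}\operatorname{area}((f+t)\triangle g).$$

**Theorem 5.** *For every $k$ and every $\delta>0$ there is a finite union of rectangles $f$ in the unit square with the following property. No sum of order $k$ on the square, with any threshold, accepts every $g$ with $T(f,g)\le\delta$ and rejects every $g$ with $T(f,g)\ge1/4$. This remains true for unbounded integrable coefficients.*

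Holding one figure equal to $f$ gives the same conclusion for perceptrons that see both figures.

*Proof.* Let $n$ be large, let $m=\lceil k\log_2n\rceil$, and let $B$ be the least even integer that is at least $6m/\delta$. Choose $v_1,\dots,v_n\in\mathbb F_2^m$ so that any $k$ of them are linearly independent. This can be done greedily, since each new vector must avoid at most $n^{k-1}<2^m$ sums.

Define $u(x)\in\mathbb F_2^m$ by $u_j(x)=\lfloor B^jx\rfloor\bmod2$. Cut the square into $n$ equal horizontal strips. For $b\in\mathbb F_2^n$, let $f_b$ contain a point $(x,y)$ of strip $i$ exactly when
$$v_i\cdot u(x)+b_i=1.$$
For uniform $x$ the vector $u(x)$ is uniform, so every $f_b$ has area $1/2$. Take $f=f_0$, and let
$$Z=\{(v_i\cdot s)_{i\le n}:s\in\mathbb F_2^m\}.$$

First, the figures $f_z$ with $z\in Z$ are close to translates of $f$. Let $z$ correspond to $s$, and put $t=\sum_js_jB^{-j}<2/B$. The number $B^jt$ is an integer of parity $s_j$ plus a remainder less than $2/B$. Hence $u(x+t)=u(x)+s$ outside a set of $x\in[0,1]$ of length at most $2m/B$. Allowing also for the two vertical edges of the square gives
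$$T(f,f_z)\le\frac{2m+4}B\le\delta.$$

Next, some coset of $Z$ consists of figures far from all translates of $f$. Fix $t\in\mathbb R^2$ and choose $b$ uniformly. The area of $(f+t)\cap f_b$ has mean at most $1/4$, and it is a sum of $n$ independent terms in $[0,1/n]$. By Hoeffding's inequality it exceeds $3/8$ with probability at most $e^{-n/32}$.

As a function of $t$, this area is affine in each variable on each cell of the grid $B^{-m}\mathbb Z\times n^{-1}\mathbb Z$. Its maximum is therefore attained at one of at most $4B^mn$ grid points. For large $n$,
$$2^m\cdot4B^mn\cdot e^{-n/32}<1.$$
So there is a $b$ for which all these overlaps are at most $3/8$, for every figure $f_{b+z}$ with $z\in Z$. Thus $T(f,f_{b+z})\ge1/4$ for all $z\in Z$.

Any $k$ points lie in at most $k$ strips. For uniform $z\in Z$, any $k$ coordinates of $z$ are independent and uniform, and the same holds for $b+z$. Every sum of order $k$ therefore has the same average on the figures $f_z$ as on the figures $f_{b+z}$. No threshold separates them. ∎

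One question is left open. Theorem 2 gives bounded order for noise $\varepsilon^{1+\eta}$, but only order $O(d\log^{16}(2/\varepsilon))$ for noise $\varepsilon/2$. We do not know whether an order depending on $d$ alone suffices when the noise is a fixed fraction of $\varepsilon$.
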